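\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\ff}{\mathcal F}
\newcommand{\K}{\mathbb K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Number fields and the generalized Pauli problem]{Number fields, grid states and an arithmetic uncertainty principle for the Fractional Fourier Transform}
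\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Andreys and Jaming obtained counterexamples to the generalized Pauli problem from comb-like functions that keep their shape under every fractional Fourier transform $\ff_\alpha$ with $\cot\alpha\in\Q$. We determine how far this phenomenon extends. Given a set $\cA$ of at least three angles, we ask for a sequence of unit vectors whose transforms stay bounded in $L^1$ for each $\alpha\in\cA$, and whose overlaps with coherent states tend uniformly to $0$. We show that it exists if and only if the cross-ratios of $\cA$ generate a number field.

For four angles with cross-ratio $\lambda$ we prove a two-sided uncertainty principle. Under the $L^1$ bound $e^t$, with $t$ large, the infimum of the maximal overlap lies between the least values of $|P(\lambda)|$ over non-zero integer polynomials of size at most $Ct\log^2t$ and at most $t/C$. We deduce the sharp asymptotic bound for the concentration of finitely many quadratures on thin sets of bounded measure. We also obtain a converse to the Talbot effect for uniformly discrete gratings with bounded weights and positive upper density of energy.
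\end{abstract}

\keywords{Fractional Fourier Transform; Pauli problem; uncertainty principle; Talbot effect; transcendence measure; Freiman's theorem}

\maketitle

\section{Introduction}

Detectors record intensities. In optics and in quantum mechanics, a function is therefore often known only through the moduli of a few of its transforms. A classical instance is Pauli's question whether $|f|$ and $|\widehat f|$ determine $f\in L^2(\R)$ up to a constant phase. One may ask whether data of this kind determine $f$, and one may ask which data occur at all. We study how the second question depends on the arithmetic of the measurements when these are Fractional Fourier Transforms (FrFT).

We write $\ff f(\xi)=\widehat f(\xi)=\int f(s)e^{-2i\pi s\xi}\de s$ and, for $\alpha\notin\pi\Z$,
\begin{equation}\label{eq:frft}
\ff_\alpha f(\xi)=c_\alpha e^{i\pi\xi^2\cot\alpha}\,\ff\bigl[e^{i\pi(\cdot)^2\cot\alpha}f\bigr](\xi/\sin\alpha),\qquad |c_\alpha|=|\sin\alpha|^{-1/2}.
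\end{equation}
The constants are chosen so that these operators extend to a one-parameter unitary group with $\ff_{\pi/2}=\ff$. If $\norm f_2=1$, then $|\ff_\alpha f|^2$ is the probability density of the rotated quadrature $Q_\alpha$ in the pure state $f$. Here $Q_0$ is position and $Q_{\pi/2}$ is momentum. All sets of angles below are subsets of $[0,\pi)$.

The generalized Pauli problem, studied by Jaming \cite{Ja}, asks whether the moduli $|\ff_\alpha f|$, $\alpha\in\cA$, determine the state $f$. Carmeli, Heinosaari, Schultz and Toigo \cite{CHST} proved that three angles never suffice, and they noticed that their method breaks down for certain quadruples with a transcendental cotangent. Andreys and Jaming \cite{AJ}, following an idea of Janssen \cite{Jn}, found counterexamples for all finite sets of angles with rational cotangents. Recently Fang and Hou \cite{FH} showed by a different method that no finite set of angles suffices. For finite sets, arithmetic thus has no bearing on uniqueness, and one might suspect that its appearance in \cite{AJ} is an accident of the proof. We will see that it is not.

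The construction of \cite{AJ} uses functions whose Zak transform has small support. If the Zak transform is a normalized smooth bump of radius $1/R$, the function is essentially a comb of about $R$ peaks of width $1/R$ and of height about $1$. These are the grid states of Gottesman, Kitaev and Preskill \cite{GKP}. By the oblique marginal formula of \cite{AJ}, they have the same shape at every angle with rational cotangent. Each of these quadratures is concentrated on a set of bounded measure, although the state is spread over a region of phase space of area $R^2$.

This behaviour can be described without reference to a lattice. Let
\[
\gamma(\xi)=2^{1/4}e^{-\pi\xi^2},\qquad \rho(a,\omega)f(\xi)=e^{2i\pi\omega(\xi-a/2)}f(\xi-a),\qquad
\norm f_*=\sup_{z\in\R^2}|\scal{f,\rho(z)\gamma}|.
\]
Thus $\norm f_*$ is the largest overlap of $f$ with a coherent state. We measure the spread of $Q_\alpha$ by $\norm{\ff_\alpha f}_1$. Twice its logarithm is the R\'enyi entropy of order $1/2$ of that quadrature.

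\begin{definition}
A \emph{grid sequence} for $\cA$ is a sequence of unit vectors $f_n\in L^2(\R)$ such that $\norm{f_n}_*\to0$ and $\sup_n\norm{\ff_\alpha f_n}_1<\infty$ for each $\alpha\in\cA$. We also set
\[
\theta_\cA(M)=\inf\bigl\{\norm f_*:\ \norm f_2=1,\ \norm{\ff_\alpha f}_1\le M\text{ for all }\alpha\in\cA\bigr\}.
\]
\end{definition}

\noindent{\bf The Grid State Problem.}
{\sl Which sets of angles admit a grid sequence? When there is none, how small is $\theta_\cA(M)$?}

\medskip

The answer involves the cross-ratio of four distinct angles,
\begin{equation}\label{eq:cross}
\lambda=\frac{\sin(\alpha_4-\alpha_2)\sin(\alpha_3-\alpha_1)}{\sin(\alpha_4-\alpha_1)\sin(\alpha_3-\alpha_2)} .
\end{equation}
For the angles $0,\pi/2,\pi/4,\alpha$ it equals $\cot\alpha$. Let $\K(\cA)$ be the subfield of $\R$ generated by the cross-ratios of $\cA$. For a non-zero $P\in\Z[X]$, let $\norm P$ be the sum of the moduli of its coefficients, and let $s(P)=\deg P+\log\norm P$ be its \emph{size}. Put
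\[
m_\lambda(t)=\min\bigl\{|P(\lambda)|:\ P\in\Z[X]\setminus\{0\},\ s(P)\le t\bigr\}.
\]
For transcendental $\lambda$ this is the best transcendence measure of $\lambda$, a variant of Mahler's order function \cite{Ma}.

\begin{main}
Let $\cA$ be a set of at least three angles.
\begin{enumerate}
\item[(i)] The set $\cA$, finite or not, admits a grid sequence if and only if $\K(\cA)$ is a finite extension of $\Q$.
\item[(ii)] If $\cA$ consists of four angles with cross-ratio $\lambda$, there is a constant $C=C(\cA)$ such that
\[
m_\lambda(Ct\log^2t)\ \le\ \theta_\cA(e^t)\ \le\ m_\lambda(t/C)\qquad\text{for all }t\ge C.
\]
\end{enumerate}
\end{main}

So four quadratures with transcendental cross-ratio obey an uncertainty principle: a state that has small spread in all four must overlap a coherent state. This fails for any three quadratures, and for four whose cross-ratio is algebraic, even if it is irrational. Moreover, the constant in this principle and the transcendence measure of $\lambda$ determine each other, up to a factor $C\log^2t$ in the argument.

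For example, Nesterenko \cite{Ne} proved that almost every real $\lambda$ satisfies $m_\lambda(t)\ge e^{-C_\lambda t^2}$ for $t\ge1$. Together with the opposite bound given by the box principle, this shows that for almost every quadruple of angles and large $M$,
\[
\exp\bigl(-C(\log M)^2(\log\log M)^4\bigr)\le\theta_\cA(M)\le\exp\bigl(-c(\log M)^2\bigr).
\]
The estimate $m_\pi(t)\ge\exp(-Ct^2\log^2t)$ for large $t$, see \cite{NW}, gives $\theta_\cA(M)=\exp(-(\log M)^{2+o(1)})$ when the cross-ratio is $\pi$.

We do not know of an earlier uncertainty principle of this kind. The sharp entropic relation for four quadratures \cite{Ent} concerns the minimum of the entropies, which is attained by Gaussians, whereas we consider all states below an arbitrary entropy level. The closest results are combinatorial. Konyagin and \L aba \cite{KL} proved that $\#(Y+\lambda Y)/\#Y\to\infty$ as $\#Y\to\infty$ when $\lambda$ is transcendental. Sanders \cite{Sa} improved their rate by means of Freiman-type theorems, and Conlon and Lim \cite{CL} found the correct one. These results deal with exact sums of finite sets, so they do not depend on how well $\lambda$ is approximated by algebraic numbers. Here sums have to be taken at a finite resolution.

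To prove the lower bound, we show that the set where the ambiguity function of $f$ is large has substantial area and small projections. As in \cite{Go,Bo}, the Balog--Szemer\'edi--Gowers theorem then produces a set with small doubling. Raghavan's version of Freiman's theorem \cite{Ra} turns it into a progression that is almost invariant under multiplication by $\lambda$. The central step, Proposition \ref{prop:poly}, extracts from such a progression an integer polynomial of controlled size that is small at $\lambda$. For the upper bound we go in the opposite direction and build a superposition of coherent states from a polynomial.

The Main Theorem restricts the data of the Pauli problem. By \cite{AJ}, finitely many bounded moduli can be prescribed approximately on a bounded interval, with no arithmetic condition. On the whole line, Theorem \ref{th:thin} gives an obstruction that is present exactly when some cross-ratio is transcendental. Corollary \ref{cor:pauli} then shows that, for a finite set of angles, comb-like counterexamples to Pauli's problem exist exactly when all cross-ratios are algebraic.

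Our last result concerns the Talbot effect. The FrFT of the Dirac comb on $\Z$ is again a comb when $\cot\alpha\in\Q$, and Viola \cite{Vi} proved that its support is not discrete for any other $\alpha\in(0,\pi)$. We treat non-periodic gratings.

\medskip

\noindent{\bf The Inverse Talbot Problem.}
{\sl Let $\mu=\sum a_x\delta_x$ have uniformly discrete support and bounded weights, with $\limsup_{R\to\infty}R^{-1}\sum_{|x|\le R}|a_x|^2>0$. Then the cross-ratios of the angles at which $\ff_\alpha\mu$ is a measure of at most linear growth generate a number field. Conversely, for each number field $\K\subset\R$ there is such a $\mu$ for which these angles include all those with $\cot\alpha\in\K$.}

\medskip

Section \ref{sec:main} contains the proof of the Main Theorem and its application to the Pauli problem. Section \ref{sec:talbot} deals with the Talbot effect. An appendix collects the facts on lattices that we need.

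\section{The main theorem}\label{sec:main}

\subsection{The ambiguity function and the Fractional Fourier Transform}

We write $|E|$ for Lebesgue measure and $\#E$ for cardinality. For $z=(a,\omega)$, let $p_\alpha z=a\cos\alpha+\omega\sin\alpha$. The ambiguity function of $f$ is $A_f(z)=\scal{f,\rho(z)f}$. The following properties are classical, see \cite{Fo}.
\begin{enumerate}
\item We have $\ff_\alpha\gamma=\gamma$ and $\ff_\alpha\rho(z)=\rho(p_\alpha z,p_{\alpha+\pi/2}z)\ff_\alpha$. Hence $\norm f_*$ is invariant under $\ff_\alpha$ and $\rho(z)$, the norm $\norm{\ff_\alpha f}_1$ is invariant under $\rho(z)$, and
\begin{equation}\label{eq:proj}
|\scal{f,\rho(z)g}|\le\int_\R|\ff_\alpha f(\xi)|\,|\ff_\alpha g(\xi-p_\alpha z)|\de\xi .
\end{equation}
\item We have $|\scal{\rho(z)\gamma,\rho(z')\gamma}|=e^{-\pi|z-z'|^2/2}$.
\item For $f,g\in L^2(\R)$, the function $z\mapsto|\scal{f,\rho(z)g}|^2$ is continuous, tends to $0$ at infinity and has integral $\norm f_2^2\norm g_2^2$. Its Fourier transform is $A_f\overline{A_g}$ composed with a quarter turn.
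\end{enumerate}

Fix three distinct angles $\alpha_1,\alpha_2,\alpha_3\in\cA$. For $\alpha\ne\alpha_1$, let $\lambda(\alpha)$ be given by \eqref{eq:cross} with $\alpha_4=\alpha$. We use the linear coordinates
\[
x=\frac{\sin(\alpha_3-\alpha_2)}{\sin(\alpha_3-\alpha_1)}\,p_{\alpha_1},\qquad y=p_{\alpha_2}
\]
on $\R^2$. Then $p_\alpha$ is a non-zero multiple of $y-\lambda(\alpha)x$, and $\lambda(\alpha_2)=0$, $\lambda(\alpha_3)=1$. Since cross-ratios are projective invariants, $\K(\cA)$ is generated by the numbers $\lambda(\alpha)$, $\alpha\in\cA\setminus\{\alpha_1\}$.

\begin{lemma}\label{lem:amb}
Let $\norm f_2=1$ and $\norm{\ff_{\alpha_1}f}_1,\norm{\ff_{\alpha_2}f}_1\le M$. Put $\tau=\frac12M^{-8}\sin^2(\alpha_2-\alpha_1)$. The compact set $\Lambda=\{|A_f|\ge\tau\}$ satisfies
\[
|\Lambda|\ge\tau^2,\qquad |p_\alpha\Lambda|\le\tau^{-1}\norm{\ff_\alpha f}_1^2,\qquad |\Lambda\cap D|\le e^\pi\tau^{-2}\norm f_*^2
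\]
for every angle $\alpha$ and every disc $D$ of radius $1$.
\end{lemma}

\begin{proof}
The second estimate follows from \eqref{eq:proj} with $g=f$ and Chebyshev's inequality.

For the third, note that $|A_f|^2$ has a non-negative Fourier transform. Therefore the integral $\int|A_f(z)|^2e^{-\pi|z-z_0|^2}\de z$ is largest for $z_0=0$. By Plancherel's theorem, its value there is
\[
\int|A_fA_\gamma|^2=\int|\scal{f,\rho(z)\gamma}|^4\de z\le\norm f_*^2 .
\]

For the first, we bound $\int|A_f|^4$ from below. This quantity is the eighth power of the Gowers $U^3$ norm of $f$. Let $\beta=\alpha_2-\alpha_1$ and $g(\xi)=e^{i\pi\xi^2\cot\beta}\ff_{\alpha_1}f(\xi)$. By \eqref{eq:frft}, $\norm g_1\le M$ and $\norm{\widehat g}_1\le M|\sin\beta|^{-1/2}$. Also $|A_g|$ is $|A_f|$ composed with an area-preserving linear map. Put
\[
\Psi(a,b)=\int g(\xi)\overline{g(\xi-a)}\,\overline{g(\xi-b)}\,g(\xi-a-b)\de\xi,\qquad u(a)=\int|g(\xi)g(\xi-a)|\de\xi .
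\]
The function $\Psi$ is symmetric and $\int|\Psi(a,b)|\de b\le u(a)^2$. Plancherel's theorem and H\"older's inequality give
\[
\iint|\Psi|^2=\int|A_g|^4,\qquad \iint\Psi=\norm{\widehat g}_4^4\ge\norm{\widehat g}_1^{-2}.
\]
Now $\Psi$ vanishes where $u(a)u(b)=0$. On the complement of that set, H\"older's inequality gives
\[
\Bigl(\iint|\Psi|\Bigr)^4\le\iint\frac{|\Psi|}{u(a)}\iint\frac{|\Psi|}{u(b)}\iint u(a)u(b)\iint|\Psi|^2\le\norm g_1^8\int|A_g|^4 .
\]
Hence $\int|A_f|^4\ge(\norm g_1\norm{\widehat g}_1)^{-8}\ge4\tau^2$. On the other hand $|A_f|\le1$ and $\int|A_f|^2=1$, so that $\int|A_f|^4\le|\Lambda|+\tau^2$.
\end{proof}

\subsection{From a state to a progression}

\begin{definition}
Let $|\cdot|$ be a Euclidean norm on $\R^d$, $d\ge1$, and let $B_r=\{n\in\Z^d:|n|\le r\}$. If $v:\Z^d\to\Z$ is a homomorphism, we call $S=v(B_1)$ an \emph{ellipsoidal progression of rank $d$}. A real number $\lambda$ is a \emph{$K$-multiplier} of $S$ if $\lambda S$ is covered by at most $K$ translates of $S+[-1,1]$.
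\end{definition}

Note that $S=-S$. By the usual packing argument, $B_2$ is covered by $5^d$ integer translates of $B_1$, so $S+S$ is covered by $5^d$ translates of $S$. Consequently, if $\lambda$ is a $K$-multiplier and $\lambda'$ a $K'$-multiplier of $S$, then
\begin{equation}\label{eq:sum}
\lambda\pm\lambda'\ \text{ is a }(2\cdot5^dKK')\text{-multiplier of }S.
\end{equation}

Besides Ruzsa's sumset inequalities and covering lemma \cite[Chapter 2]{TV}, we use two theorems. In both, $K\ge3$ and $C$ is an absolute constant.

\medskip

\noindent\emph{Balog--Szemer\'edi--Gowers} \cite[Theorem 2.29]{TV}. Let $G\subset E\times F\subset\Z^2$ with $\#G\ge N^2/K$. Suppose that $E$, $F$ and $\{y-x:(x,y)\in G\}$ have at most $KN$ elements each. Then there are $E'\subset E$ and $F'\subset F$ with $\#E',\#F'\ge K^{-C}N$ and $\#(F'-E')\le K^CN$.

\medskip

\noindent\emph{Freiman's theorem with Raghavan's bounds} \cite[Theorem 1.4]{Ra}. Let $Z\subset\Z$ be finite with $\#(Z+Z)\le K\#Z$, and let $k=C\log K\log\log K$. There are $d\le k$, a symmetric convex body $\mathcal C\subset\R^d$ and a homomorphism $v:\Z^d\to\Z$ such that $\#v(\mathcal C\cap\Z^d)\le e^k\#Z$ and $Z$ is covered by at most $e^k$ translates of $v(\mathcal C\cap\Z^d)$.

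\begin{proposition}\label{prop:prog}
Let $t\ge3$ and $L=t\log^2t$. Let $\norm f_2=1$ and $\norm{\ff_{\alpha_j}f}_1\le e^t$ for $j=1,2,3$. Let $\cB$ be a finite set of angles $\alpha\neq\alpha_1$ for which $\ff_\alpha f\in L^1$. Then there are an integer $N\ge1$ and an ellipsoidal progression $S$ of rank $d\le Ct\log t$ such that
\begin{enumerate}
\item[(a)] $\#(S\cap[-N,N])\le e^{CL}\norm f_*\min(N,\#S)$;
\item[(b)] for each $\alpha\in\cB$, $\lambda(\alpha)$ is a $K_\alpha$-multiplier of $S$, with $K_\alpha=C_\alpha e^{CL}\norm{\ff_\alpha f}_1^2$.
\end{enumerate}
Here $C$ depends only on $\alpha_1,\alpha_2,\alpha_3$, and $C_\alpha$ only on these angles and on $\alpha$.
\end{proposition}

\begin{proof}
Put $M=e^t$, take $\Lambda$ from Lemma \ref{lem:amb}, and let
\[
G=\bigl\{(\lfloor Nx(z)\rfloor,\lfloor Ny(z)\rfloor):z\in\Lambda\bigr\}\subset\Z^2 .
\]
The measure of the $\delta$-neighbourhood of a compact set tends to the measure of the set as $\delta\to0$. We apply this to $\Lambda$ and to finitely many of its projections. For $N$ large enough, Lemma \ref{lem:amb} then gives:
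\begin{itemize}
\item $\#G\ge M^{-C}N^2$, and each of $x$, $y$, $y-x$ takes at most $M^CN$ values on $G$;
\item each translate of $[-N,N]^2$ contains at most $M^C\norm f_*^2N^2$ points of $G$;
\item for $\alpha\in\cB$, the values of $y-\lambda(\alpha)x$ on $G$ lie in at most $C_\alpha M^C\norm{\ff_\alpha f}_1^2N$ half-open intervals of length $1$.
\end{itemize}

At least half of $G$ lies in columns that contain at least $M^{-C}N$ points of $G$ each. Apply the Balog--Szemer\'edi--Gowers theorem to this part of $G$, with $E$ the set of these columns. We get sets $E',F'$, and $G_1=G\cap(E'\times\Z)$ still has at least $M^{-C}N^2$ points. Now repeat the argument for $G_1$, with rows in place of columns. We get $E''\subset E'$ and $F''$ with $\#(G\cap(E'\times F''))\ge M^{-C}N^2$. The four sets have at least $M^{-C}N$ elements each, while $F'-E'$, $F'-E''$ and $F''-E''$ have at most $M^CN$. By Ruzsa's inequalities, $Z=E'\cup F''$ satisfies $\#(Z+Z)\le M^C\#Z$.

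Apply Freiman's theorem to $Z$. We obtain $d\le Ct\log t$, $\mathcal C$ and $v$, and we may assume $d\ge1$. By John's theorem there is a Euclidean norm with $\{|n|\le d^{-1/2}\}\subset\mathcal C\subset\{|n|\le1\}$. Let $S=v(B_1)$. The set $B_2$ is covered by $(5\sqrt d)^d\le e^{CL}$ integer translates of $\mathcal C\cap\Z^d$, so
\[
\#(S+S)\le e^{CL}N .
\]
Since $Z\times Z$ is covered by $e^{CL}$ translates of $S\times S$, some translate of $G$ has a subset $G'\subset S\times S$ with $\#G'\ge e^{-CL}N^2$. In particular $\#S\ge e^{-CL}N$.

Let $T=S\cap[-N,N]$. The addition map from $G'\times T^2$ to $(S+S)^2$ has fibres of at most $M^C\norm f_*^2N^2$ elements. Hence
\[
\#G'\cdot(\#T)^2\le M^C\norm f_*^2N^2\bigl(\#(S+S)\bigr)^2 .
\]
Thus $\#T\le e^{CL}\norm f_*N$, which proves (a).

Let $\alpha\in\cB$. One half-open unit interval contains $y-\lambda(\alpha)x$ for at least $N/(C_\alpha e^{CL}\norm{\ff_\alpha f}_1^2)$ points of $G'$. These points have distinct abscissae, which form a set $X\subset S$ with $\lambda(\alpha)(X-X)\subset S+S+[-1,1]$. By Ruzsa's covering lemma, $S$ is covered by at most $\#(S+S)/\#X$ translates of $X-X$. As $S+S$ is covered by $5^d$ translates of $S$, (b) follows.
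\end{proof}

\subsection{From a progression to a polynomial}

If multiplication by $\lambda$ were induced by a rational matrix acting on $\Z^d$, we could use the characteristic polynomial of that matrix. In general it only induces a linear relation, which may be multivalued and only partly defined. We use a minor of this relation instead.

\begin{proposition}\label{prop:poly}
Let $\lambda$ be a $K$-multiplier of an ellipsoidal progression $S$ of rank $d$. Suppose that $\#(S\cap[-N,N])\le\eps\min(N,\#S)$ for some $N\ge1$ and $\eps>0$. Put $H=K\bigl(2d(1+|\lambda|)\bigr)^d$. Then there is a non-zero $P\in\Z[X]$ with
\[
\deg P\le d,\qquad\norm P\le H^C,\qquad|P(\lambda)|\le H^{Cd}\eps^2,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
In this proof, $a\lesssim b$ means $a\le H^Cb$ with $C$ absolute. We extend $v$ linearly to $\R^d$.

\smallskip
\emph{Step 1. Three norms.} For $s\in\{1,N,\infty\}$, define a Euclidean norm by $|n|_s^2=|n|^2+v(n)^2/s^2$, so that $|\cdot|_\infty=|\cdot|$. We extend these norms to multivectors. For a subspace $U$, let $\nu(U)=\sup\{|v(n)|:n\in U,\ |n|\le1\}$. If $\xi$ is the exterior product of a basis of $U$, then
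\begin{equation}\label{eq:scale}
|\xi|_s=|\xi|_\infty\sqrt{1+\nu(U)^2/s^2}.
\end{equation}
For a rational subspace $U$, let $\det_sU$ be the covolume of $U\cap\Z^d$ for $|\cdot|_s$. Let $\Delta_s$ be the minimum of $\det_sU$, as in Lemma \ref{lem:lattice}.

Since $v$ is integer-valued, the lattice points with $|n|_1\le1$ are those of $B_1\cap\ker v$. By Lemma \ref{lem:lattice}(a), there are $\gtrsim1/\Delta_1$ of them, and each fibre of $v$ in $B_1$ has $\lesssim1/\Delta_1$ points. Adding $B_1\cap\ker v$ to one preimage of each point of $S$ gives $\#S/\Delta_1\lesssim\#B_2\lesssim1/\Delta_\infty$. The lattice points with $|n|_N\le1$ lie in $B_1$ and are mapped into $S\cap[-N,N]$, so $1/\Delta_N\lesssim\#(S\cap[-N,N])/\Delta_1$. The hypothesis now yields
\begin{equation}\label{eq:thin}
\Delta_1\lesssim\eps N\Delta_N,\qquad\Delta_\infty\lesssim\eps\Delta_N .
\end{equation}

\smallskip
\emph{Step 2. The relation.} Give $\R^d\oplus\R^d$ the Euclidean norm
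\[
\norm{(n,m)}^2=|n|_\infty^2+|m-\lambda n|_1^2 .
\]
Some translate $c+S+[-1,1]$ contains $\lambda v(n)$ for at least $\#B_1/K$ points $n\in B_1$. For each of them, at least $\#(B_1\cap\ker v)$ points $m\in B_2$ satisfy $|\lambda v(n)-v(m)-c|\le1$. We obtain $\gtrsim1/(\Delta_1\Delta_\infty)$ pairs $(n,m)$ whose differences have norm at most $8(1+|\lambda|)$. By Lemma \ref{lem:lattice}(a), there is a rational subspace $\cR\subset\R^d\oplus\R^d$ with
\[
\det\cR\lesssim\Delta_1\Delta_\infty .
\]

Let $(n_i,m_i)_{1\le i\le r}$ be a basis of $\cR\cap\Z^{2d}$, and consider
\[
\Omega(X)=\bigwedge_{i=1}^r(n_i,m_i-Xn_i)\ \in\ \bigoplus_q\Bigl({\textstyle\bigwedge^{r-q}}\Z^d\otimes{\textstyle\bigwedge^q}\Z^d\Bigr)[X].
\]
An empty product is $1$. Let $q$ be the largest index for which the component is not identically zero, and call this component $\Theta(X)$. Its degree in $X$ is at most $q\le d$.

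For $x\in\R$, put
\[
J(x)=\{n:(n,xn)\in\cR\},\qquad I(x)=\{m-xn:(n,m)\in\cR\},\qquad q_x=\dim I(x).
\]
Choose an orthonormal basis $(n_i',m_i')$ of $\cR$ whose first $r-q_x$ vectors satisfy $m'_i=xn'_i$. Computing $\Omega(x)$ in this basis, we see that its last non-zero component has index $q_x$. So $\Theta(x)=0$ if $q_x<q$, and otherwise $q_x=q$ and
\begin{equation}\label{eq:theta}
\Theta(x)=\pm\det\cR\cdot\Bigl(\bigwedge_{i\le r-q}n_i'\Bigr)\otimes\Bigl(\bigwedge_{i>r-q}(m_i'-xn_i')\Bigr).
\end{equation}
The two factors are exterior products of bases of $J(x)$ and of $I(x)$.

Write $\norm{\xi\otimes\xi'}_{s,s'}=|\xi|_s|\xi'|_{s'}$. For $x=\lambda$ we have $|n_i'|_\infty\le1$ and $|m_i'-\lambda n_i'|_1\le1$. Hence, by Hadamard's inequality,
\begin{equation}\label{eq:atlambda}
\norm{\Theta(\lambda)}_{\infty,1}\lesssim\Delta_1\Delta_\infty .
\end{equation}
Next, let $x_0,\dots,x_d$ be consecutive integers in $[\lambda+1,\lambda+d+2]$, and take $x=x_k$. For $i\le r-q$ we have $|n_i'|_1\le|(x-\lambda)n_i'|_1\le1$. For all $i$ we have $|m_i'-xn_i'|_\infty\le d+3$. Hence
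\begin{equation}\label{eq:atinteger}
\norm{\Theta(x_k)}_{1,\infty}\lesssim\Delta_1\Delta_\infty\qquad(0\le k\le d).
\end{equation}
The two norms appear in opposite orders in \eqref{eq:atlambda} and \eqref{eq:atinteger}. This is what will make $P(\lambda)$ small.

\smallskip
\emph{Step 3. The polynomial.} Take the basis of $\Z^d$ given by Lemma \ref{lem:lattice}(c) for $|\cdot|_1$ in the first factor, and the one for $|\cdot|_\infty$ in the second. Let $P$ be a non-zero coordinate of $\Theta$ in the resulting basis. Then $P\in\Z[X]$, $\deg P\le d$, and
\[
|P(x)|\lesssim\frac{\norm{\Theta(x)}_{1,\infty}}{\Delta_1\Delta_\infty}\qquad(x\in\R).
\]
By \eqref{eq:atinteger}, $|P(x_k)|\lesssim1$ for all $k$, and Lagrange interpolation gives $\norm P\lesssim1$. If $\Theta(\lambda)=0$ we are done. Otherwise, \eqref{eq:scale} and \eqref{eq:atlambda} give
\begin{equation}\label{eq:ratio}
|P(\lambda)|^2\lesssim\frac{1+\nu(J(\lambda))^2}{1+\nu(I(\lambda))^2}.
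\end{equation}

\smallskip
\emph{Step 4. The value at $\lambda$.} Consider the indices $k$ with $\Theta(x_k)\ne0$; there is at least one. For these, $J(x_k)$ and $I(x_k)$ are rational, and $\Theta(x_k)$ is a non-zero integer multiple of the tensor product of their primitive integer multivectors. So \eqref{eq:atinteger} gives $\det_1J(x_k)\det_\infty I(x_k)\lesssim\Delta_1\Delta_\infty$. By the definition of $\Delta_1$ and $\Delta_\infty$, it follows that
\[
{\det}_1J(x_k)\lesssim\Delta_1,\qquad{\det}_\infty I(x_k)\lesssim\Delta_\infty .
\]
Let $U$ be the sum of these $J(x_k)$, and let $U'$ be the intersection of these $I(x_k)$. Using Lemma \ref{lem:lattice}(b) at most $d$ times, and then \eqref{eq:thin}, we find a number $\delta=H^{Cd}\eps$ such that
\begin{equation}\label{eq:UU}
{\det}_1U\le\delta N\Delta_N\le\delta N\,{\det}_NU,\qquad{\det}_\infty U'\le\delta\Delta_N\le\delta\,{\det}_NU' .
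\end{equation}
If $\delta>1/2$, the constant polynomial $1$ satisfies the proposition, so assume $\delta\le1/2$. By \eqref{eq:scale}, the inequalities \eqref{eq:UU} say that
\[
1+\nu(U)^2\le\delta^2\bigl(N^2+\nu(U)^2\bigr),\qquad N^2\le\delta^2\bigl(N^2+\nu(U')^2\bigr).
\]
Hence $1+\nu(U)^2\le\frac43\delta^2N^2$ and $\nu(U')^2\ge\frac34\delta^{-2}N^2$.

Finally, the vector space $\bigwedge^{r-q}U\otimes\{\xi\in\bigwedge^q\R^d:u\wedge\xi=0\text{ for all }u\in U'\}$ contains $\Theta(x_0),\dots,\Theta(x_d)$. By interpolation it contains $\Theta(\lambda)$. In view of \eqref{eq:theta}, this means that $J(\lambda)\subset U$ and $I(\lambda)\supset U'$. Now \eqref{eq:ratio} gives $|P(\lambda)|\lesssim\delta^2$.
\end{proof}

\subsection{From a polynomial to a state}

The next lemma takes over the role that the Zak transform plays in \cite{AJ}. It turns a planar set with few sums and small projections into a state, and it needs no lattice.

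\begin{lemma}\label{lem:state}
Let $\Phi\subset\R^2$ be finite and non-empty. Suppose that distinct points of $\Phi+\Phi$ are at distance at least $2$, and that $\#(\Phi+\Phi)\le D^2\#\Phi$. Let
\[
F=\sum_{z,z'\in\Phi}\rho(z+z')\gamma,\qquad f=F/\norm F_2 .
\]
Then $\norm f_*\le CD/\sqrt{\#\Phi}$.

Further, let $\alpha$ be an angle and put $\omega_z=p_{\alpha+\pi/2}z$. Suppose that $\Phi$ is partitioned into $J$ classes $\Phi_j$, and that $p_\alpha z=a_j+u_z$ for $z\in\Phi_j$, with $|u_z|\le1/2$. Suppose also that there are $\tau\ge0$ and $b_z,b_z'\in[-1,1]$ with
\begin{equation}\label{eq:phase}
\omega_zu_{z'}\equiv\tau b_zb'_{z'}\pmod 2\qquad\text{for all }z,z'\in\Phi .
\end{equation}
Then $\norm{\ff_\alpha f}_1\le Ce^{2\pi\tau}DJ/\sqrt{\#\Phi}$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Write $F=\sum_{w\in\Phi+\Phi}r(w)\rho(w)\gamma$, where $r(w)\le\#\Phi$ and $\sum r(w)=(\#\Phi)^2$. Property (2) and the separation give $\norm F_*\le C\#\Phi$. They also show that, in each row of the Gram matrix of the $\rho(w)\gamma$, the moduli of the off-diagonal entries add up to at most $\sum_{k\ge2}(k+2)^2e^{-\pi k^2/2}<1/2$. Therefore
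\begin{equation}\label{eq:L2}
\norm F_2^2\ge\frac12\sum r(w)^2\ge\frac{(\#\Phi)^3}{2D^2},
\end{equation}
and the first claim follows.

Fix two classes $\Phi_j,\Phi_k$. By property (1), their contribution to $\ff_\alpha F(a_j+a_k+\xi)$ is
\begin{equation}\label{eq:block}
\sum_{z\in\Phi_j,\,z'\in\Phi_k}\epsilon_z\epsilon'_{z'}\,e^{-i\pi(\omega_zu_{z'}+\omega_{z'}u_z)}\,\gamma(\xi-u_z-u_{z'})\,e^{2i\pi(\omega_z+\omega_{z'})\xi},
\end{equation}
where $\epsilon_z,\epsilon'_{z'}$ are unimodular and independent of $\xi$. We separate the variables $z$ and $z'$ in this sum.

By \eqref{eq:phase} and the exponential series, the first exponential is a linear combination of products $\phi(z)\psi(z')$ with $|\phi|,|\psi|\le1$. The moduli of the coefficients add up to at most $e^{2\pi\tau}$. Next, multiply $\gamma(\xi-u)$ by a smooth cut-off in $u$ and apply Fourier inversion in $u$. This gives
\[
\gamma(\xi-u)=\int h(\xi,s)e^{2i\pi su}\de s\quad(|u|\le1),\qquad|h(\xi,s)|\le\frac{C}{(1+\xi^2)(1+s^2)} .
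\]
Within one class the $\omega_z$ are $1$-separated, because the points of $\Phi$ are $2$-separated. So, whenever $|c_z|\le1$,
\[
\int\Bigl|\sum_{z\in\Phi_j}c_ze^{2i\pi\omega_z\xi}\Bigr|^2\frac{\mathrm d\xi}{1+\xi^2}\le\pi\sum_{z,z'\in\Phi_j}e^{-2\pi|\omega_z-\omega_{z'}|}\le C\#\Phi_j .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:block} has $L^1$ norm at most $Ce^{2\pi\tau}\sqrt{\#\Phi_j\,\#\Phi_k}$. Summing over $j$ and $k$, we get $\norm{\ff_\alpha F}_1\le Ce^{2\pi\tau}J\,\#\Phi$. We conclude with \eqref{eq:L2}.
\end{proof}

We apply the lemma to the sets $\Phi_Y=\{z:x(z)\in Y,\ y(z)\in Y\}$, where $Y\subset\R$ is finite, with $D=\#(Y+Y)/\#Y$. The separation hypothesis holds as soon as $Y+Y$ is $C_0$-separated, where $C_0$ depends only on $\alpha_1,\alpha_2,\alpha_3$.

\begin{corollary}\label{cor:exact}
Let $Y\subset\R$ be finite and non-empty, and let $D=\#(Y+Y)/\#Y$. There is a unit vector $f$ such that
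\[
\norm f_*\le\frac{CD}{\#Y},\qquad\norm{\ff_{\alpha_1}f}_1\le CD,\qquad\norm{\ff_\alpha f}_1\le CD\,\frac{\#(Y-\lambda(\alpha)Y)}{\#Y}\quad\text{for all }\alpha\ne\alpha_1 .
\]
\end{corollary}

\begin{proof}
Dilate $Y$ until $Y+Y$ is $C_0$-separated. Then use Lemma \ref{lem:state}, with the fibres of $p_\alpha$ as classes, $u_z=0$ and $\tau=0$.
\end{proof}

When $\lambda$ is very close to an algebraic number, we can do better by merging fibres that nearly coincide. To reach $m_\lambda$ we must allow powers of an irreducible polynomial, and the resulting state has many scales.

\begin{lemma}\label{lem:powers}
Let $\cA=\{\alpha_1,\dots,\alpha_4\}$ have cross-ratio $\lambda$. There are constants $B$ and $C$, depending only on $\cA$, with the following property. Let $P\in\Z[X]$ be irreducible over $\Q$, of degree $n\ge1$ and size $s$, and suppose that $0<\eta:=|P(\lambda)|\le e^{-Bs^2}$. Then $\theta_\cA(e^{Cks})\le\eta^{k/400}$ for every integer $k\ge1$.
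\end{lemma}

\begin{proof}
Put $N=\lfloor\eta^{-1/(100n)}\rfloor$ and $W=N^n$. We take $B$ large throughout. Since $s\ge n$, we have
\[
\eta^{-1/200}\le W\le\eta^{-1/100},\qquad N\ge e^{Bs/200}.
\]
Write $p_{\alpha_4}=c_0(y-\lambda x)$ and $p_{\alpha_4+\pi/2}=c_1x+c_2y$.

\smallskip
\emph{Step 1. Separation.} Let $q\in\Z[X]$ be non-zero, of degree less than $n$, with coefficients at most $2N$ in modulus. We claim that
\begin{equation}\label{eq:liouville}
W^{-2}\le|q(\lambda)|\le W^2 .
\end{equation}
The upper bound is clear. For the lower one, consider the Sylvester matrix, whose rows are the coefficients of $X^jP$ for $j<n-1$ and of $X^jq$ for $j<n$. Its determinant is a non-zero integer, because $P$ is irreducible. By column operations we may replace the column of constant terms by the values of these polynomials at $\lambda$. Expanding along that column gives
\[
1\le2n(1+|\lambda|)^ne^{sn}(2nN)^n\max(\eta,|q(\lambda)|)\le W^2\max(\eta,|q(\lambda)|).
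\]
As $W^2\eta<1$, this proves \eqref{eq:liouville}.

For $l\ge1$, let $\cP_l$ be the set of polynomials $\sum_{i<l}q_iP^i$ whose digits $q_i\in\Z[X]$ have degree less than $n$ and coefficients in $[0,N)$. Then $\#\cP_l=W^l$ and $\#(\cP_l\pm\cP_l)\le2^{nl}W^l$. Take two distinct elements of $\cP_l+\cP_l$ and look at the first digit in which they differ. By \eqref{eq:liouville}, their values at $\lambda$ differ by at least
\begin{equation}\label{eq:sep}
\eta^{l-1}(W^{-2}-2\eta W^2)\ge\tfrac12\eta^{l-1}W^{-2}.
\end{equation}

\smallskip
\emph{Step 2. The classes.} We count the residue classes modulo $P^l\Z[X]$ of the polynomials $b-Xa$ with $a,b\in\cP_l$. Such a polynomial is $\sum_{i<l}r_iP^i$, where $\deg r_i\le n$ and the coefficients of $r_i$ lie in $(-N,N)$. Choose integers $0\le h_i\le Ne^{-s}$ for $0\le i<l$, and put $h_{-1}=0$. Replacing each $r_i$ by $r_i+h_iP-h_{i-1}$ does not change the residue class, and it keeps the coefficients in $(-2N,2N)$. Different choices of $(h_i)$ give different tuples of digits. The number $J$ of classes therefore satisfies
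\[
J\le\frac{(4N)^{(n+1)l}}{(Ne^{-s})^l}\le e^{4sl}W^l .
\]
Two polynomials $b-Xa$ in the same class differ by $hP^l$ with $h\in\Z$, because their degrees are at most $nl$. Comparing the coefficients of $X^{nl}$ gives $|h|\le N$.

\smallskip
\emph{Step 3. The scale.} Consider the $8nk$ real numbers
\[
\zeta=c_0c_e\lambda^jP(\lambda)^i\qquad(e=1,2,\quad0\le j<n,\quad0\le i<4k)
\]
and the sums $w=\sum_{l=k}^{2k-1}w_l\eta^{1-2l}$ with integers $0\le w_l\le\eta^{-1/2}$. Cut $\R/2\Z$ into $N^2$ equal arcs. There are at least $\eta^{-k/2}>W^{16k}=(N^2)^{8nk}$ tuples $(w_l)$. So two different tuples give sums $w,w'$ such that $w\zeta$ and $w'\zeta$ lie in the same arc for every $\zeta$. Let $l\in[k,2k)$ be the largest index at which the tuples differ, and let $R=\sqrt{|w-w'|}$. Then
\begin{equation}\label{eq:R}
\tfrac12\eta^{1/2-l}\le R\le2\eta^{1/4-l},\qquad\operatorname{dist}(R^2\zeta,2\Z)\le2N^{-2}\quad\text{for every }\zeta .
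\end{equation}

\smallskip
\emph{Step 4. The state.} For this $l$, let $Y=\{Ra(\lambda):a\in\cP_l\}$. By \eqref{eq:sep} and \eqref{eq:R}, $\#Y=W^l$, and distinct points of $Y+Y$ are at distance at least $\frac14\eta^{-1/2}W^{-2}\ge C_0$. Lemma \ref{lem:state}, applied to $\Phi_Y$ with $D=2^{nl}$, gives a unit vector $f$ with
\[
\norm f_*\le C2^{nl}W^{-l}\le W^{-l/2}\le\eta^{k/400}.
\]
For $\alpha_1,\alpha_2,\alpha_3$ we take the fibres as classes and obtain $\norm{\ff_{\alpha_j}f}_1\le C4^{nl}$.

For $\alpha_4$ we use the classes of Step 2, with a base point in each. Then $u_z=c_0RP(\lambda)^lh_z$, with $h_z\in\Z$ and $|h_z|\le N$. So $|u_z|\le2|c_0|\eta^{1/4}N\le1/2$. The number $c_0RP(\lambda)^l\omega_z$ is a combination of $2nl$ of the numbers $R^2\zeta$ with integer coefficients in $[0,N)$. By \eqref{eq:R}, it is congruent modulo $2$ to $4nl\,b_z/N$ for some $b_z\in[-1,1]$. Thus \eqref{eq:phase} holds with $\tau=4nl$ and $b_z'=h_z/N$, and
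\[
\norm{\ff_{\alpha_4}f}_1\le Ce^{8\pi nl}2^{nl}e^{4sl}.
\]
Since $n\le s$ and $l<2k$, all four $L^1$ norms are at most $e^{Cks}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of (i)]
Suppose that $\K(\cA)$ has a finite basis $\beta_1,\dots,\beta_d$ over $\Q$, and let
\[
Y_N=\Bigl\{\sum n_i\beta_i:\ n_i\in\Z,\ 0\le n_i<N\Bigr\}.
\]
Then $\#Y_N=N^d$ and $\#(Y_N+Y_N)\le2^dN^d$. For fixed $\lambda\in\K(\cA)$, the elements of $Y_N-\lambda Y_N$ have coordinates of size $O(N)$ with a fixed common denominator, so there are $O(N^d)$ of them. Corollary \ref{cor:exact} now gives a grid sequence.

Conversely, let $(f_n)$ be a grid sequence. Choose $t\ge3$ with $\norm{\ff_{\alpha_j}f_n}_1\le e^t$ for $j=1,2,3$ and all $n$. Let $d_0=Ct\log t$ be the bound on the rank in Proposition \ref{prop:prog}. Let $\lambda$ be a linear combination, with integer coefficients, of finitely many $\lambda(\alpha)$ with $\alpha\in\cA\setminus\{\alpha_1\}$. By Proposition \ref{prop:prog} and \eqref{eq:sum}, $\lambda$ is a $K$-multiplier of the progression attached to $f_n$, with $K$ independent of $n$. Proposition \ref{prop:poly} then gives non-zero integer polynomials $P_n$ with $\deg P_n\le d_0$, $\sup_n\norm{P_n}<\infty$ and $P_n(\lambda)\to0$. Only finitely many polynomials can occur, so one of them vanishes at $\lambda$.

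Every such $\lambda$ is thus algebraic of degree at most $d_0$. By the primitive element theorem, any finitely many of the $\lambda(\alpha)$ generate a field of degree at most $d_0$. Hence $[\K(\cA):\Q]\le d_0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Constants now depend on $\cA$. Since $s(PP')\le s(P)+s(P')$, we have $m_\lambda(t+t')\le m_\lambda(t)m_\lambda(t')$. The box principle, applied to the $2^{d^2}$ polynomials of degree less than $d$ with coefficients in $[0,2^d)$, gives $m_\lambda(t)\le e^{-ct^2}$ for large $t$.

\smallskip
\emph{The lower bound.} Let $t\ge3$ and $L=t\log^2t$. Let $\norm f_2=1$ and $\norm{\ff_\alpha f}_1\le e^t$ for $\alpha\in\cA$. By Proposition \ref{prop:prog}, we may apply Proposition \ref{prop:poly} with $d\le Ct\log t$, $H\le e^{CL}$ and $\eps=e^{CL}\norm f_*$. This gives $m_\lambda(CL)\le e^{CL^2}\norm f_*^2$. If $C'$ is large enough, then
\[
m_\lambda(CL+C'L)\le e^{CL^2-cC'^2L^2}\norm f_*^2\le\norm f_* .
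\]

\smallskip
\emph{The upper bound.} We show that $\theta_\cA(e^{Ct})\le m_\lambda(t)$ for $t\ge1$. If $\lambda$ is algebraic, this follows from (i). So let $\lambda$ be transcendental, put $m=m_\lambda(t)$, and take $B$ from Lemma \ref{lem:powers}.

Suppose first that $m\ge e^{-4Bt^2}$. We use the example of Konyagin and \L aba \cite{KL},
\[
Y=\Bigl\{\sum_{i<d}n_i\lambda^i:\ n_i\in\Z,\ 0\le n_i<2^d\Bigr\}.
\]
Here $\#Y=2^{d^2}$, $\#(Y\pm Y)\le2^d\#Y$ and $\#(Y-\lambda Y)\le4^d\#Y$. Corollary \ref{cor:exact} gives $\theta_\cA(C8^d)\le C2^{d-d^2}$. This is at most $m$ if $d=\lceil C't\rceil$ with $C'$ large.

Suppose now that $m<e^{-4Bt^2}$. Factor a polynomial that attains $m$ as an integer times a product of irreducible integer polynomials $P_i$ of positive degree. The Mahler measure $\mathrm M$ is multiplicative, and $\mathrm M(P)\le\norm P\le2^{\deg P}\mathrm M(P)$. Hence $\sum s(P_i)\le2t$. Also $\prod|P_i(\lambda)|\le m$. So one factor $P$, of size $s\le2t$, satisfies
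\[
\eta:=|P(\lambda)|\le m^{s/(2t)}\le e^{-2Bst}\le e^{-Bs^2}.
\]
Apply Lemma \ref{lem:powers} with $k=400\lceil2t/s\rceil$. Then $ks\le1600\,t$ and $\eta^{k/400}\le m$, which completes the proof.
\end{proof}

\begin{remark}
One factor $\log t$ in the lower bound comes from Freiman's theorem, and the other from the constants $d^{Cd}$ in the geometry of numbers. We do not know whether they can be removed. Part (i), and all the applications below, need only a qualitative form of Freiman's theorem.
\end{remark}

\subsection{Application to the generalized Pauli problem}

Call a measurable set $E\subset\R$ \emph{$(M,\delta)$-thin} if $|E|\le M$ and $|E\cap I|\le\delta$ for every interval $I$ of length $1$. The peaks of a grid state form such a set, with $M$ fixed and $\delta$ small. For finite $\cA$, let $\kappa(\cA)$ be the largest cardinality of a subset of $\cA$ all of whose cross-ratios are algebraic. For almost every choice of $n\ge3$ angles, $\kappa(\cA)=3$.

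\begin{theorem}\label{th:thin}
Let $\cA$ be a finite set of at least three angles, and let $\eta>0$.
\begin{enumerate}
\item[(a)] For every $M$ there is $\delta>0$ such that, for all $(M,\delta)$-thin sets $E_\alpha$ and all unit vectors $f$,
\[
\sum_{\alpha\in\cA}\int_{E_\alpha}|\ff_\alpha f|^2\le\kappa(\cA)+\eta .
\]
\item[(b)] There is $M$ such that, for every $\delta>0$, this sum is at least $\kappa(\cA)-\eta$ for some unit vector $f$ and some $(M,\delta)$-thin sets $E_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the inequality fails, for each $n$, for some $(M,1/n)$-thin sets $E_{\alpha,n}$. Fix a free ultrafilter. Let $\mathcal H$ be the Hilbert space of bounded sequences in $L^2(\R)$, modulo null sequences, with the limit of the inner products along the ultrafilter as inner product. The operators $\ff_\alpha^{-1}\mathbf 1_{E_{\alpha,n}}\ff_\alpha$ define orthogonal projections $T_\alpha$ on $\mathcal H$, and $\norm{\sum_\alpha T_\alpha}\ge\kappa(\cA)+\eta$.

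For non-empty $\cB\subset\cA$, let $\cV_\cB\subset\mathcal H$ consist of the classes of bounded sequences $(g_n)$ such that $\norm{g_n}_*\to0$ and $\sup_n\norm{\ff_\beta g_n}_1<\infty$ for all $\beta\in\cB$. By the Main Theorem, $\cV_\cB=\{0\}$ when $\#\cB>\kappa(\cA)$. Let $\Pi_\alpha$ be the orthogonal projection onto the closure of $\cV_{\{\alpha\}}$. If $E$ is $(M,\delta)$-thin, then $\norm{\mathbf 1_Eh}_1\le\sqrt M\norm h_2$ and $\norm{\mathbf 1_Eh}_*\le C\sqrt\delta\norm h_2$. Hence $T_\alpha\le\Pi_\alpha$. We claim that
\begin{equation}\label{eq:commute}
\Pi_\alpha\cV_\cB\subset\overline{\cV_{\cB\cup\{\alpha\}}}\qquad(\alpha\notin\cB).
\end{equation}
Granting this, $\Pi_\alpha$ preserves the range of each $\Pi_\beta$, so these projections commute. Moreover, the product of more than $\kappa(\cA)$ distinct ones vanishes. Therefore $\norm{\sum_\alpha\Pi_\alpha}\le\kappa(\cA)$, a contradiction.

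To prove \eqref{eq:commute}, let $g=(g_n)$ be as in the definition of $\cV_\cB$, and put $h_n=\ff_\alpha g_n$. The Fourier transform of $|h_n|^2$ is the restriction of $A_{g_n}$ to the line $p_\alpha z=0$. By \eqref{eq:proj}, for $\beta\in\cB$, its $L^1$ norm is at most $\norm{\ff_\beta g_n}_1^2/|\sin(\alpha-\beta)|$. Let $W>0$ bound these norms. Then $w_n=|h_n|^2/W$ takes its values in $[0,1]$, and $\norm{\widehat{w_n}}_1\le1$. For $k\ge1$, put
\[
g_n^{(k)}=\ff_\alpha^{-1}\bigl[\bigl(1-(1-w_n)^k\bigr)h_n\bigr].
\]
This function is an integral of the $\rho(z)g_n$ against a measure of total variation at most $2^k$. Also $|\ff_\alpha g_n^{(k)}|\le kw_n|h_n|\le kW^{-1/2}|h_n|^2$. Hence $g^{(k)}\in\cV_{\cB\cup\{\alpha\}}$, and $\norm{g^{(k)}}\le\norm g$. Next,
\[
\norm{\ff_\alpha(g_n-g_n^{(k)})}_\infty\le\sqrt W\max_{0\le w\le1}\sqrt w\,(1-w)^k\le\sqrt{W/k}.
\]
So $\scal{g-g^{(k)},\phi}\to0$ for every $\phi\in\cV_{\{\alpha\}}$, that is, $g^{(k)}\to\Pi_\alpha g$ weakly. Closed subspaces are weakly closed, and \eqref{eq:commute} follows.

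\smallskip
(b) Let $\cB\subset\cA$ have $\kappa(\cA)\ge3$ elements and algebraic cross-ratios. Take a grid sequence $(f_n)$ for $\cB$, with all its $L^1$ norms at most $M_0$. For $\sigma>0$, put $E_{\alpha,n}=\{|\ff_\alpha f_n|>\sigma\}$ if $\alpha\in\cB$, and $E_{\alpha,n}=\emptyset$ otherwise. For $\alpha\in\cB$ we have $|E_{\alpha,n}|\le\sigma^{-2}$ and $\int_{E_{\alpha,n}}|\ff_\alpha f_n|^2\ge1-\sigma M_0$. Choose $\sigma=\eta/(\kappa(\cA)M_0)$ and $M=\sigma^{-2}$.

It remains to check thinness. Take $\beta\in\cB\setminus\{\alpha\}$. Plancherel's theorem and \eqref{eq:proj} give, for all $a\in\R$,
\[
\int|\ff_\alpha f_n(\xi)|^2\gamma(\xi-a)^2\de\xi=\int_{p_\alpha z=a}|\scal{f_n,\rho(z)\gamma}|^2\le\frac{\norm{f_n}_*\,M_0\norm\gamma_1}{|\sin(\alpha-\beta)|}.
\]
The right-hand side tends to $0$, so $E_{\alpha,n}$ is $(M,\delta)$-thin for large $n$.
\end{proof}

Part (a) bounds the norm of an operator, so it also holds for mixed states. We can now say for which angles Pauli's problem has comb-like counterexamples.

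\begin{corollary}\label{cor:pauli}
Let $\cA$ be a finite set of at least three angles. The following are equivalent.
\begin{enumerate}
\item[(a)] All cross-ratios of $\cA$ are algebraic.
\item[(b)] For every $\eta\in(0,1)$ there is $M$ with the following property. For every $\delta>0$ there are unit vectors $f,g$ with $|\scal{f,g}|\le\eta$, and $(M,\delta)$-thin sets $E_\alpha$, such that
\[
|\ff_\alpha f|=|\ff_\alpha g|\quad\text{and}\quad\int_{E_\alpha}|\ff_\alpha f|^2\ge1-\eta\qquad\text{for all }\alpha\in\cA .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If (b) holds, Theorem \ref{th:thin}(a) with $\eta$ small gives $\kappa(\cA)=\#\cA$, which is (a).

For the converse we use the symmetrization argument of Fang and Hou. Write $\check h(\xi)=h(-\xi)$. By \cite[Theorem 4.1]{FH}, the distance from a unit vector $h$ to the set of unit vectors $f$ for which all $|\ff_\alpha f|$, $\alpha\in\cA$, are even is at most
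\begin{equation}\label{eq:FH}
\sum_{\alpha\in\cA}\Bigl(\tfrac12\bigl\||\ff_\alpha h|^2-|\ff_\alpha\check h|^2\bigr\|_1\Bigr)^{1/2}.
\end{equation}
Theorem \ref{th:thin}(b) gives a unit vector $f_0$ and $(M/2,\delta/2)$-thin sets $E_\alpha^0$ with $\int_{E^0_\alpha}|\ff_\alpha f_0|^2\ge1-\eta/2$, where $M$ does not depend on $\delta$. Let $\phi=\rho(z)f_0$ and $h=(\phi+i\check\phi)/\norm{\phi+i\check\phi}_2$. Let $z\to\infty$ in such a way that $|p_\alpha z|\to\infty$ for all $\alpha\in\cA$.

Then $\int|\ff_\alpha\phi||\ff_\alpha\check\phi|\to0$. It follows that \eqref{eq:FH} and $\scal{h,\check h}$ tend to $0$. It also follows that $|\ff_\alpha h|^2$ has mass at least $1-\eta/2-o(1)$ on the $(M,\delta)$-thin set $(E^0_\alpha+p_\alpha z)\cup(-E^0_\alpha-p_\alpha z)$. For large $z$, choose $f$ close to $h$ with all $|\ff_\alpha f|$ even, and take $g=\check f$.
\end{proof}

\section{The Inverse Talbot Problem}\label{sec:talbot}

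\begin{definition}
A \emph{grating} is a measure $\mu=\sum_{x\in X}a_x\delta_x$, where $X\subset\R$ is uniformly discrete, $(a_x)$ is bounded, and $\limsup_{R\to\infty}R^{-1}\sum_{|x|\le R}|a_x|^2>0$. An angle $\alpha$ is a \emph{Talbot angle} of $\mu$ if the tempered distribution $\ff_\alpha\mu$ is a measure and $|\ff_\alpha\mu|([-R,R])=O(R)$ as $R\to\infty$.
\end{definition}

We do not require $\ff_\alpha\mu$ to be discrete.

\begin{theorem}\label{th:talbot}
The cross-ratios of the Talbot angles of a grating generate a finite extension of $\Q$. Conversely, let $\K\subset\R$ be a number field. There is a grating $\mu$ with positive weights such that every $\alpha$ with $\cot\alpha\in\K$ is a Talbot angle of $\mu$, with $\ff_\alpha\mu$ purely atomic.
\end{theorem}

\begin{proof}
Let $\mu$ be a grating. We may assume that it has at least four Talbot angles. For $R\ge1$, consider the operator
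\[
T_R=R\int_{\R^2}e^{-\pi R^2|z|^2}\rho(z)\de z .
\]
It commutes with every $\ff_\alpha$, because the weight is radial. Its kernel is the Schwartz function
\[
k_R(\xi,x)=e^{-\pi R^2(\xi-x)^2}e^{-\pi(\xi+x)^2/(4R^2)}\le e^{-R^2(\xi-x)^2}e^{-x^2/R^2},
\]
so it maps tempered distributions to Schwartz functions. For a Talbot angle $\alpha$,
\[
\norm{\ff_\alpha T_R\mu}_1\le\frac CR\int e^{-x^2/R^2}\de|\ff_\alpha\mu|(x)=O(1).
\]
Since $X$ is uniformly discrete and the weights are bounded,
\[
\norm{T_R\mu}_*\le R^{-1}\sup_z|\scal{\mu,\rho(z)\gamma}|=O(1/R).
\]
For the same reason, $|T_R\mu(\xi)|\ge c|a_x|-o(1)$ as $R\to\infty$, uniformly for $x\in X\cap[-R,R]$ and $|\xi-x|\le1/R$. There are $O(R)$ such points $x$, so
\[
\norm{T_R\mu}_2^2\ge\frac cR\sum_{|x|\le R}|a_x|^2-o(1).
\]
Along a suitable sequence $R\to\infty$, the functions $T_R\mu/\norm{T_R\mu}_2$ thus form a grid sequence for the set of all Talbot angles. Part (i) of the Main Theorem gives the first statement.

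For the converse we use Meyer's model sets \cite{Me}. The ring of integers $\mathcal O$ of $\K$ is a lattice in the algebra $\K\otimes\R=\R\times V$, where the first factor corresponds to the inclusion $\K\subset\R$. Write $x\mapsto(x,x^*)$ for this embedding. Take $w\in C_c^\infty(V)$ with $w\ge0$ and $w=1$ on a ball around $0$, and let
\[
\mu=\sum_{x\in\mathcal O}w(x^*)\delta_x .
\]
The support is uniformly discrete, because a bounded subset of $\R\times V$ contains finitely many lattice points. By the pigeonhole principle, at least $cR$ points of $[-R,R]$ carry the weight $1$. So $\mu$ is a grating.

Let $\cot\alpha=b\in\K$. Then $\operatorname{Tr}_{\K/\Q}(bx^2)=bx^2+q(x^*)$, where $q$ is a real quadratic form on $V$. The left-hand side is a rational quadratic form on $\mathcal O$. Hence $e^{i\pi\operatorname{Tr}(bx^2)}$ is constant on the cosets of a sublattice $\Gamma$ of finite index. It follows that $e^{i\pi bx^2}\mu$ is a finite linear combination of measures
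\[
\sum_{x\in x_0+\Gamma}w_1(x^*)\delta_x,\qquad w_1=e^{-i\pi q}w\in C_c^\infty(V).
\]
By Poisson's formula, the Fourier transform of such a measure is $\sum c(\xi,\xi^*)\delta_\xi$, where $(\xi,\xi^*)$ runs over the dual lattice of $\Gamma$ and $|c(\xi,\xi^*)|\le C|\widehat{w_1}(-\xi^*)|$. As $\widehat{w_1}$ decreases rapidly, this is a purely atomic measure whose mass on unit intervals is bounded. We conclude with \eqref{eq:frft}.
\end{proof}

\begin{remark}
Up to a dilation and a chirp, the free Schr\"odinger propagator at time $t$ is a constant multiple of $\ff_\alpha$, with $\tan\alpha$ proportional to $t$. So the times at which the evolution of a grating is a measure of at most linear growth have all their cross-ratios in one number field. A similar conclusion holds, by a different argument, for the algebraically periodic directions of a translation surface \cite{CS}.
\end{remark}

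\appendix

\section{Three facts on Euclidean lattices}

Fix a Euclidean norm on $\R^n$, $n\ge1$, and extend it to the exterior algebra. For a rational subspace $U$, let $\det U$ be the covolume of $U\cap\Z^n$ in $U$, with $\det\{0\}=1$. Let $\Delta$ be the minimum of $\det U$ over all rational subspaces.

\begin{lemma}\label{lem:lattice}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] For $r\ge1$, $\ (2n)^{-Cn}\le\Delta\cdot\#\{k\in\Z^n:|k|\le r\}\le(2nr)^{Cn}$.
\item[(b)] If $\det U\le a\Delta$ and $\det U'\le a'\Delta$, then $\det(U+U')$ and $\det(U\cap U')$ are at most $aa'\Delta$.
\item[(c)] There is a basis $(e_i)$ of $\Z^n$ such that, for every multivector $\xi$, the coordinates of $\xi$ in the basis $e_T=\bigwedge_{i\in T}e_i$ are at most $(2n)^{Cn}|\xi|/\Delta$ in modulus.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\det U=\Delta$. By averaging, some ball of radius $1/2$ in $U$ contains at least $(2n)^{-Cn}/\Delta$ lattice points. Subtracting one of them gives the lower bound.

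Now let $U$ be the span of the lattice points of the unit ball. Then $U\cap\Z^n$ has a fundamental domain inside the ball of radius $n$. Comparing volumes, the unit ball contains at most $(2n)^{Cn}/\det U\le(2n)^{Cn}/\Delta$ lattice points. The lattice points of norm at most $r$ are covered by $(3r)^n$ unit balls centred at lattice points.

(b) This follows from the classical inequality $\det(U+U')\det(U\cap U')\le\det U\det U'$, see \cite{Gr}, because each factor on the left is at least $\Delta$.

(c) By Minkowski's second theorem and Mahler's basis lemma \cite{Ca}, $\Z^n$ has a basis with $\prod|e_i|\le(2n)^{Cn}\det\R^n$. For $\xi$ of degree $\#T$, the coordinate of $\xi$ on $e_T$ has modulus
\[
\frac{|\xi\wedge e_{T^c}|}{\det\R^n}\le\frac{|\xi|\prod_{i\notin T}|e_i|}{\det\R^n}\le\frac{(2n)^{Cn}|\xi|}{\prod_{i\in T}|e_i|},
\]
and $\prod_{i\in T}|e_i|\ge|e_T|\ge\Delta$.
\end{proof}

\end{document}
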